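# How Much Can Whitening Help? Sharp Thresholds for Gaussian Robust Mean Estimation and Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust mean estimation and outlier detection for a $d$-dimensional Gaussian of unknown covariance. Besides $n$ $\epsilon$-corrupted samples, the algorithm receives $m$ centered clean samples, unseen by the adversary. This is the information Dong, Hopkins and Li use to whiten their data before quantum entropy (QUE) scoring. We take $m$ proportional to $d$ and $d\ll n\le d^{2-\Omega(1)}$.

For covariance at most $I$, we prove a computational lower bound of $\sqrt\epsilon\cdot\min\{1,(d/m)^{1/4}\}$ on the error. Whitening followed by QUE filtering matches it up to a factor tending to $1$ as $\epsilon\to0$. We obtain equally sharp answers for Mahalanobis error, for the best computable whitening transformation, and for the strength at which a symmetric pair of outlier clusters becomes detectable.

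The lower bounds are unconditional for statistical query algorithms with unrestricted access to the clean samples. They hold for all polynomial-time algorithms under the usual hardness conjecture for non-Gaussian component analysis, which involves neither clean samples nor a sharp constant.

## 1 Introduction

This paper is about the following question: *how much can an efficient outlier-robust algorithm gain from a clean sample that tells it about the covariance of the inliers?*

Dong, Hopkins and Li [1] estimate a mean in nearly-linear time, with error $O(\sqrt\epsilon)$ when the covariance satisfies $\Sigma\preceq I$ and error $O(\epsilon\sqrt{\log1/\epsilon})$ for isotropic sub-Gaussian data. To bring real data closer to isotropy, their experiments whiten it with the empirical covariance of a separate clean sample. They do not analyze this step.

We determine what this step, or any efficient replacement for it, can achieve for Gaussian inliers when $d\ll n\le d^{2-\Omega(1)}$. Our lower bounds are unconditional in the statistical query (SQ) model and rest on Conjecture 2.3 for general polynomial-time algorithms. The answers depend on two numbers:
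$$\gamma_*=\min\{1,\sqrt{d/m}\},\qquad \theta_*=\frac{\gamma_*}{1-\gamma_*}\in(0,\infty].$$

**Robust mean estimation.** Up to a factor tending to $1$ as $\epsilon\to0$, the best efficient error is $\sqrt{\epsilon\gamma_*}$ in Euclidean norm (for $\Sigma\preceq I$) and $\sqrt{\epsilon\theta_*}$ in Mahalanobis norm. So the first $d$ clean samples do not improve even the leading constant of the $\sqrt\epsilon$ rate. The obstacle is computational: with unlimited time, error $O(\epsilon)$ needs no clean samples [9].

**Outlier detection.** Let two outlier clusters, placed symmetrically about the inliers, add $\theta$ to an eigenvalue of the standardized covariance. For $\theta>\theta_*$, whitened QUE scoring has ROCAUC tending to $1$ as $\epsilon\to0$. For $\theta<\theta_*$, no efficient method can guarantee a constant advantage over ROCAUC $1/2$, although the clusters lie $\sqrt{\theta/\epsilon}$ standard deviations from the mean.

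The whitening transformation itself can be improved. The clean covariance leaves the inliers with condition number $(1+2\theta_*)^2$. Using the corrupted data as well brings this to $1+\theta_*$ as $\epsilon\to0$, and no efficient method does better.

### 1.1 What can a clean sample miss?

*Outliers can fill in missing variance.* Suppose the inliers have covariance $I-uu^\top$ with $\|u\|^2=\gamma<1$. An $\epsilon$-fraction of outliers can restore the covariance to $I$ while moving the mean by about $\sqrt{\epsilon\gamma}$. Finding $u$ efficiently from such data is believed to require about $d^2$ samples.

*A small deficit is invisible in the clean sample.* The clean covariance has an outlying eigenvalue only when $\gamma>\sqrt{d/m}$ [12, 13].

*An invisible deficit might still be useful.* Below that threshold the clean sample still carries $\Theta(d)$ bits of information about $u$, which an algorithm could combine with the corrupted data. A lower bound must rule this out.

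### 1.2 Choosing the clean sample first

Our main tool is a reduction that *simulates the clean sample without knowing $u$*. It draws pure Gaussian noise, with empirical covariance $S$, and declares that to be the clean sample. It then embeds a given hard instance by a random linear map, so that the hidden vector becomes Gaussian with covariance proportional to $(S-zI)^{-1}$. By Bayes' rule, the noise now behaves like a clean sample for the embedded instance. A suitable $z$ below the spectrum exists whenever $\gamma<\gamma_*$.

The same resolvent gives the upper bound. An analysis through the condition number of $S$ would let the outliers retain variance $4\theta_*(1+\theta_*)$. To retain that much, they would have to align with particular eigenvectors of $S$. After pruning by norm, their possible directions form a set of small Gaussian width that is independent of $S$. This brings the bound down to $\theta_*$.

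### 1.3 Related work

**Robust mean estimation:** Efficient high-dimensional estimators originate in [2, 3]. For unknown Gaussian covariance, [2] achieves error $\widetilde O(\epsilon)$ from about $d^2/\epsilon^2$ samples. Evidence that beating $\sqrt\epsilon$ takes quadratically many samples appears in [5], using the hidden-direction method of [4]. The paper [6] gives nearly matching algorithms and low-degree bounds in Mahalanobis norm. Our hard distributions are of the same kind, but those lower bounds do not allow a clean sample. Our downweighting step is the standard filter, in the form used in [1].

**Clean data:** The semi-verified model [10, 11] supplies trusted samples whose mean is informative. Whitening discards that mean, and our lower bounds for mean estimation concern centered clean samples only. In our lower bounds for covariance estimation and outlier detection, the clean samples have exactly the inlier distribution.

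**Spiked matrices:** The threshold $\sqrt{d/m}$ is the transition of [12, 13], and indistinguishability below it is studied in [16, 17]. Its role in detection with an estimated noise covariance is known [18], so the positive half of Theorem 2.6 is essentially classical. Comparing a quadratic Gibbs measure on the sphere to a normalized Gaussian is an established sampling technique [19]. Planting a hard instance relative to the eigenspaces of a random matrix appears in [20]. Our contributions are the simulation of the clean sample, the resulting lower bounds, and the matching analysis against adversarial outliers.

## 2 Results and preliminaries

Throughout, $\epsilon\in(0,1/2)$ and $y>0$ are fixed, $d\to\infty$, and $m=\lceil d/y\rceil$. We set
$$\gamma_*=\min\{1,\sqrt y\},\qquad \theta_*=\gamma_*/(1-\gamma_*),\qquad a=(1-\gamma_*)^2.$$
Norms are Euclidean or spectral, and $\hat u=u/\|u\|$. "With high probability" means with probability $1-o(1)$. Running times count real arithmetic operations.

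**Definition 2.1 (Input).** The input consists of $n\ge d$ samples from $\mathcal N(\mu,\Sigma)$, $\Sigma\succ0$, of which an adversary who sees them all replaces at most $\epsilon n$. It also contains an independent *reference sample* $Y\in\mathbb R^{m\times d}$ with i.i.d. $\mathcal N(0,\Sigma)$ rows.

Any $m+1$ clean Gaussian samples of covariance $\Sigma$ yield such a $Y$ after centering and an orthogonal change of rows.

**Definition 2.2 (Efficient algorithms).** We call an algorithm *efficient* if, for some constant $c>0$, it is of one of two types.

- **(a)** It runs in polynomial time and uses $n\le d^{2-c}$ corrupted samples.
- **(b)** It sees $Y$, has unlimited time, and accesses a contaminated distribution $(1-\epsilon)\mathcal N(\mu,\Sigma)+\epsilon N$ through at most $\exp(d^{c/2})$ statistical queries. A query is a function $f:\mathbb R^d\to[-1,1]$, and its expectation is returned with adversarial error at most $d^{-1+c}$.

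Call a real random variable $\xi$ *admissible* if it has finite support and its first three moments are $0,1,0$. For $\|u\|<1$, let $P_{\xi,u}$ be the law of $\xi u+\mathcal N(0,I-uu^\top)$, with independent summands. Its first three moments agree with those of $\mathcal N(0,I)$.

**Conjecture 2.3 (Hardness of non-Gaussian component analysis).** Fix an admissible $\xi$, $\gamma_0\in(0,1)$ and $c>0$. Let $v$ be uniform on the sphere of radius $\sqrt{\gamma_0}$ in $\mathbb R^k$. If a polynomial-time algorithm maps $k^{2-c}$ samples from $P_{\xi,v}$ to a unit vector $w$, then $\langle w,v\rangle\to0$ in probability.

SQ, low-degree and sum-of-squares lower bounds support this conjecture [4, 7, 8].

### 2.1 Our results

**Theorem 2.4 (Lower bounds).** *Fix an efficient algorithm, assuming Conjecture 2.3 if it is of type (a). For each goal below, its worst-case success probability over instances with $\Sigma\preceq I$ tends to $0$.*

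1. *$\|\hat\mu-\mu\|\le\sqrt{\epsilon\gamma_*}$.*
2. *$\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le\sqrt{\epsilon\theta}$, for any fixed finite $\theta\le\theta_*$.*
3. *$\Sigma\preceq\widehat\Sigma\preceq(1+\theta)\Sigma$, for any fixed $\theta<\theta_*$, even when $\mu=0$ is known.*

**Theorem 2.5 (Matching algorithm).** *There is a universal $c>0$ with the following property. Let $\eta\in(0,1)$ and $\epsilon\log(1/\epsilon)\le c\eta^4\gamma_*$. Suppose $n/d\to\infty$ and $n\le d^{O(1)}$. Then Algorithm 1 runs in polynomial time, and with high probability:*

1. *given the promise $\Sigma\preceq I$, it has $\|\hat\mu-\mu\|\le(1+\eta)\sqrt{\epsilon\gamma_*}$;*
2. *if $y<1$, it has $\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le(1+\eta)\sqrt{\epsilon\theta_*}$;*
3. *if $y<1$, it has $\Sigma\preceq\widehat\Sigma\preceq(1+(1+\eta)\theta_*)\Sigma$.*

The condition on $\epsilon$ does not deteriorate as $y\uparrow1$. Together, the two theorems show that constant Mahalanobis error takes $d+\Theta(\epsilon d)$ reference samples when $\epsilon$ is small.

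For outlier detection we use a variant of the synthetic model of [1]. The contaminated distribution is
$$(1-\epsilon)\,\mathcal N(0,\Sigma)+\tfrac\epsilon2\,\mathcal N(h,\Sigma)+\tfrac\epsilon2\,\mathcal N(-h,\Sigma),$$
and its *strength* is $\epsilon\,h^\top\Sigma^{-1}h$. An algorithm outputs a score $\tau:\mathbb R^d\to\mathbb R$, which for type (a) must be computable in polynomial time. The ROCAUC of $\tau$ is the probability that a fresh outlier scores above a fresh inlier, with ties counted as one half.

**Theorem 2.6 (Detection threshold).** *Fix $\theta>0$ and consider the instances with strength in $[\theta,2\theta]$.*

1. *Let $\theta<\theta_*$ and $\eta>0$. For every efficient algorithm (assuming Conjecture 2.3 for type (a)), the worst-case probability of reaching ROCAUC $\frac12+\eta$ tends to $0$.*
2. *Let $\theta>\theta_*$ and $n/d\to\infty$. With high probability, whitened QUE scoring [1, Algorithm 2] with $\alpha=\log^2d$ has ROCAUC at least $\frac12+\Omega(1)$. Its ROCAUC is also at least $1-2e^{-\zeta(\theta)/(4\epsilon)}-o(1)$, where*
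$$\zeta(t)=\frac{(t-\theta_*)^2}{t(1+t)}.$$

### 2.2 Tools from random matrix theory

We write $S-z$ for $S-zI$.

**Fact 2.7.** *Let $S=G^\top G/m$, where $G\in\mathbb R^{m\times d}$ has i.i.d. standard Gaussian entries.*

- *(a) In probability, $\lambda_{\min}(S)\to a$ and $\lambda_{\max}(S)\to(1+\sqrt y)^2$ [15].*
- *(b) For fixed $z<a$, let $g(z)$ be the smallest positive root of $yzg^2+(z+y-1)g+1=0$. Then, for some deterministic $\ell_d$ [14],*
$$\operatorname{tr}(S-z)^{-1}=d\,g(z)+O_P(1),\qquad \log\det(S-z)=\ell_d+O_P(1).$$
- *(c) If the rows instead have covariance $I-uu^\top$ with $\|u\|^2\to\gamma<\gamma_*$, then still $\lambda_{\min}(S)\to a$ [13].*

The two roots of this quadratic drive our lower and upper bounds respectively.

**Lemma 2.8.** *Let $z(t)=\frac1{1+t}-\frac yt$.*

- *If $0<t<\theta_*$, then $z(t)<a$ and $g(z(t))=t/y$.*
- *If $t>\theta_*$, then $0<z(t)=a(1-\zeta(t))$ and $g(z(t))=1/(t\,z(t))$.*

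*Proof.* Write $z=z(t)$. If $y\ge1$, then $z<0=a$. If $y<1$, expanding gives
$$a-z=\frac{((1-\sqrt y)t-\sqrt y)^2}{t(1+t)}=a\zeta(t).$$
Substitution shows that $t/y$ is a root of the quadratic. When $z\ne0$, the other root is $1/(tz)$.

If $z\le0$, then $t/y$ is the only positive root. If $z>0$, it is the smaller root exactly when $zt^2<y$, that is, when $t/(1+t)<\sqrt y$. Finally, $t>\theta_*$ gives $t/(1+t)>\sqrt y>y$, so $z>0$. ∎

## 3 Simulating a reference sample

Fix $0<\gamma<\gamma_*$ and let $\mathcal U=\{u\in\mathbb R^d:|\|u\|^2-\gamma|\le d^{-1/3}\}$. All our lower bounds come from the following statement.

**Theorem 3.1.** *Fix an admissible $\xi$, a constant $p>0$, and an efficient algorithm (assuming Conjecture 2.3 for type (a)). Give it access to $P_{\xi,u}$ and a reference sample of covariance $I-uu^\top$, and let it output a unit vector $w$. For all large $d$, some $u\in\mathcal U$ has $\Pr[|\langle w,u\rangle|\ge p]<p$.*

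Let $p_u$ denote the density of a reference sample of covariance $I-uu^\top$. The main lemma transfers any constant success probability from real reference samples to simulated ones.

**Lemma 3.2 (Simulation).** *Fix $\gamma_0\in(\gamma,1)$. There are $c_0>0$ and a polynomial-time sampler that either fails or outputs $Y\in\mathbb R^{m\times d}$ and $L\in\mathbb R^{d\times k}$, with $k=\lfloor c_0d\rfloor$ and $\|L\|\le1$. For each $p>0$ there is $p'>0$ such that the following holds for all large $d$.*

*Let $s(Y,u)\in[0,1]$ satisfy $\mathbb E_{Y\sim p_u}s(Y,u)\ge p$ for every $u\in\mathcal U$. Then for every $v\in\mathbb R^k$ with $\|v\|^2=\gamma_0$, counting failure as $0$,*
$$\mathbb E\,s(Y,Lv)\ge p'.$$

### 3.1 Proof of Theorem 3.1 given Lemma 3.2

For $x\in\mathbb R^k$ and a fresh standard Gaussian $g\in\mathbb R^d$, define
$$\Phi(x)=Lx+(I-LL^\top)^{1/2}g.$$
This maps $\mathcal N(\xi v,I-vv^\top)$ to $\mathcal N(\xi Lv,I-Lvv^\top L^\top)$. Hence it maps $P_{\xi,v}$ to $P_{\xi,Lv}$. It also maps $\mathcal N(0,I_k)$ to $\mathcal N(0,I_d)$.

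Suppose the theorem fails for infinitely many $d$. For $u\in\mathcal U$, let $s(Y,u)$ be the algorithm's success probability given $Y$. Set $s=0$ for other $u$.

*Type (a).* Given samples from $P_{\xi,v}$, draw $(Y,L)$, apply $\Phi$ to each sample, and run the algorithm. Conditional on $(Y,L)$, it succeeds with probability at least $s(Y,Lv)$. So with probability at least $p'$,
$$|\langle L^\top w,v\rangle|=|\langle w,Lv\rangle|\ge p.$$
Since $\|L^\top w\|\le1$ and $k=\Theta(d)$, normalizing $L^\top w$ contradicts Conjecture 2.3.

*Type (b).* Let $\rho=d^{-1+c}$. Use the oracle that returns the standard Gaussian expectation whenever that is a valid answer, and the exact expectation otherwise. Take $v$ uniform on its sphere, independently of $(Y,L)$.

We first recall the argument of [4] that a fixed query $f':\mathbb R^k\to[-1,1]$ is rarely informative. Let $r_v$ be the density of $P_{\xi,v}$ relative to $\mathcal N(0,I_k)$, and let $\chi=\|r_v-1\|_{L^2}^2$, a finite constant. Since three moments match, the Hermite expansion gives
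$$|\langle r_v-1,r_{v'}-1\rangle|\le\chi\langle\hat v,\hat v'\rangle^4.$$
Let $B$ be the set of $v$ with $\langle f',r_v-1\rangle>\rho$, and let $\pi$ be its probability. For every $q>0$, Cauchy–Schwarz and the spherical cap bound give
$$\pi^2\rho^2\le\big\|\mathbb E_v[\mathbf 1_B(v)(r_v-1)]\big\|_{L^2}^2\le\chi\big(\pi^2q^4+2\pi e^{-kq^2/2}\big).$$
Choosing $\chi q^4=\rho^2/2$ yields $\pi\le\exp(-\Omega(d^c))$. The same holds for $-f'$.

Now fix $Y$, $L$ and the algorithm's coins. Answering every query by its Gaussian expectation determines a list of queries and an output $w$, all independent of $v$. Apply the bound above to $f'(x)=\mathbb E_gf(\Phi(x))$ for each listed query $f$. By a union bound, the actual run equals this run with high probability. Moreover $\langle L^\top w,v\rangle\to0$ in probability. Thus $\mathbb E\,s(Y,Lv)\to0$, contradicting Lemma 3.2. ∎

### 3.2 Proof of Lemma 3.2

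**The sampler.** Put $\theta=\gamma/(1-\gamma)<\theta_*$ and $z=z(\theta)<a$. Draw $Y$ with i.i.d. standard Gaussian entries and let $S=Y^\top Y/m$. Let $\mathcal E$ be the event that the spectrum of $S$ lies in
$$J=[(a+z)/2,\ (2+\sqrt y)^2].$$
On $\mathcal E$, draw an independent standard Gaussian $\Gamma\in\mathbb R^{d\times k}$ and set
$$K=\frac{(S-z)^{-1}}{(1+\theta)m},\qquad L=\gamma_0^{-1/2}K^{1/2}\Gamma.$$
Fail if $\mathcal E$ does not hold or if $\|L\|>1$.

**The sampler rarely fails.** By Fact 2.7 and Lemma 2.8, $\mathcal E$ holds with high probability, and on it
$$\|K\|=O(1/d),\qquad \operatorname{tr}K=\frac{d\theta/y+O_P(1)}{(1+\theta)m}=\gamma+O_P(1/d).\tag{1}$$
Chevet's inequality and Gaussian concentration give
$$\|K^{1/2}\Gamma\|\le\sqrt{\operatorname{tr}K}+\sqrt{k\|K\|}+o_P(1).$$
Since $\gamma<\gamma_0$, a small enough $c_0$ ensures $\|L\|\le1$ with high probability. We therefore ignore the test on $\|L\|$, which changes the expectation by $o(1)$.

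**The joint density.** Given $Y\in\mathcal E$, the vector $u=Lv$ has law $\mathcal N(0,K)$. The joint density of $(Y,u)$ is thus proportional to
$$\mathbf 1_{\mathcal E}\,\det(S-z)^{1/2}\exp\Big(-\tfrac12\|Y\|_F^2-\tfrac{1+\theta}2\|Yu\|^2+\tfrac{(1+\theta)mz}2\|u\|^2\Big).$$
We can write this density as
$$D(Y)\,r(u)\,\tilde p_u(Y),\qquad D(Y)=\mathbf 1_{\mathcal E}\,e^{-\ell_d/2}\det(S-z)^{1/2}.\tag{2}$$
Here $r\ge0$ does not depend on $Y$, and $\tilde p_u$ is the density of $m$ independent centered Gaussian rows with inverse covariance $I+(1+\theta)uu^\top$. We treat the three factors in turn.

**The factor $r$.** By (1), $\|u\|^2=\gamma+O_P(d^{-1/2})$. By Fact 2.7(b), $\log D=O_P(1)$. Choose a constant $b$ so large that, with
$$A=\{u:|\|u\|^2-\gamma|\le b/\sqrt d\},$$
the event $\mathcal E\cap\{D\le b\}\cap\{u\in A\}$ has probability at least $1/2$. Integrating (2) over this event gives
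$$\int_A r(u)\,du\ge\frac1{2b}.\tag{3}$$
Note that $A\subseteq\mathcal U$ for large $d$.

**The factor $D$.** Fix $u\in A$ and realize $p_u$ as $Y=G(I-uu^\top)^{1/2}$ with $G$ standard Gaussian. The matrices $Y^\top Y/m$ and $G^\top G/m$ differ by rank at most two.

Both have spectrum in $J$ with high probability, uniformly over $u\in A$. This follows from Fact 2.7(a) and (c), together with $\|Y\|\le\|G\|$. Eigenvalue interlacing then shows that their values of $\log\det(\cdot-z)$ differ by at most twice the range of $\log(x-z)$ on $J$, which is a constant.

Hence there is $c_1>0$ such that $\Pr_{p_u}[D<c_1]\le p/2$ for all large $d$ and all $u\in A$. Writing $s'=s\cdot\mathbf 1\{D\ge c_1\}$, we get $\mathbb E_{p_u}s'\ge p/2$.

**The factor $\tilde p_u$.** The rows under $p_u$ and $\tilde p_u$ differ only in their variance along $u$. The ratio of these variances is
$$\sigma=(1-\|u\|^2)\big(1+(1+\theta)\|u\|^2\big).$$
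It equals $1$ at $\|u\|^2=\gamma$, so $\sigma=1+O(d^{-1/2})$ on $A$. Therefore
$$\int p_u^2/\tilde p_u=\big(1-(1-\sigma)^2\big)^{-m/2}\le C_1$$
for a constant $C_1$. Cauchy–Schwarz gives $\mathbb E_{\tilde p_u}s'\ge p^2/(4C_1)$.

Combining this with (2) and (3),
$$\mathbb E\,s(Y,Lv)\ge c_1\int_Ar(u)\,\mathbb E_{\tilde p_u}[s']\,du-o(1)\ge\frac{c_1p^2}{8bC_1}-o(1).\qquad∎$$

## 4 A whitened QUE filter with the optimal constant

Let $\kappa=C_0\epsilon\log(1/\epsilon)$ for a large universal constant $C_0$. Under the hypothesis of Theorem 2.5 we may assume $\epsilon\le\kappa\le1/50$. For weights $0\le w_i\le1/n$, write
$$|w|=\sum_iw_i,\qquad \mu(w)=\frac1{|w|}\sum_iw_iX_i,\qquad M(w)=\sum_iw_i(X_i-\mu(w))(X_i-\mu(w))^\top.$$
Following [1], call $w$ *mostly good* if, relative to uniform weights, it has lost at least as much weight on outliers as on inliers. Then $|w|\ge1-2\epsilon$.

### 4.1 Algorithm description

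> **Algorithm 1.** Let $\widehat S=Y^\top Y/m$. Let the list $\mathcal B$ contain $(1+\kappa)\widehat S/a$ if $y<1$, and $I$ if $\Sigma\preceq I$ is promised. Start with $w_i=1/n$.
>
> 1. *Prune.* If $y<1$, set $w_i=0$ whenever $(1-y)\|\widehat S^{-1/2}(X_i-X_j)\|^2>32d$ for more than $n/2$ indices $j$.
> 2. *Filter.* While some $B\in\mathcal B$ has $\|N\|>1+23\kappa$, where $N=B^{-1/2}M(w)B^{-1/2}$:
>    - Let $U=e^{\alpha N}/\operatorname{tr}e^{\alpha N}$ with $\alpha=(\log d)/\kappa$.
>    - Compute the scores $\tau_i=\|U^{1/2}B^{-1/2}(X_i-\mu(w))\|^2$.
>    - Sort the points of positive weight by decreasing score. Let $T$ be the shortest prefix of weight at least $2\epsilon$.
>    - For $i\in T$, multiply $w_i$ by $1-\tau_i/\max_{j\in T}\tau_j$.
> 3. Output $\hat\mu=\mu(w)$ and $\widehat\Sigma=M(w)/(1-3\kappa)$.

### 4.2 Geometric lemmata

We analyze the algorithm in standardized coordinates:
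$$Z_i=\Sigma^{-1/2}(X_i-\mu),\qquad \nu=\Sigma^{-1/2}(\mu(w)-\mu),$$
$$\bar M=\Sigma^{-1/2}M(w)\Sigma^{-1/2},\qquad S=\Sigma^{-1/2}\widehat S\,\Sigma^{-1/2}.$$
The matrix $S$ is as in Fact 2.7 and is independent of the $Z_i$. The quantity to control is the second moment of the remaining outliers,
$$E=\sum_{i\text{ outlier}}w_iZ_iZ_i^\top.$$

Let $G_1,\dots,G_n$ be the standardized samples before corruption. Since $n/d\to\infty$ and $n\le d^{O(1)}$, standard Gaussian concentration (see [1, Section 4]) gives the following with high probability:

- $\|\frac1n\sum_iG_i\|\le\epsilon$, $\ \|\frac1n\sum_iG_iG_i^\top-I\|\le\epsilon$, and $\max_i\|G_i\|\le2\sqrt d$.
- $\|\sum_ib_iG_iG_i^\top\|\le\kappa$ whenever $0\le b_i\le1/n$ and $\sum_ib_i\le3\epsilon$.

We assume these events. We also assume $\Sigma\preceq B$ for each $B\in\mathcal B$, which holds with high probability by Fact 2.7(a).

**Lemma 4.1.** *If $w$ is mostly good, then for every $u\in\mathbb R^d$,*
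$$(1-2\epsilon)|\langle\nu,u\rangle|\le3\sqrt{\epsilon\kappa}\,\|u\|+\sqrt{\epsilon\,u^\top Eu}.\tag{4}$$
*Moreover,*
$$\nu\nu^\top\preceq\kappa I+3\epsilon E,\qquad (1-3\kappa)(I+E)\preceq\bar M\preceq(1+2\kappa)I+E.\tag{5}$$

*Proof.* The weighted inliers arise from the original sample by deleting weight at most $2\epsilon$. So their weighted sum has norm at most $\epsilon+\sqrt{2\epsilon\kappa}\le3\sqrt{\epsilon\kappa}$, and their weighted second moment is within $2\kappa$ of $I$.

The outliers have weight at most $\epsilon$, so Cauchy–Schwarz gives (4). Squaring (4) gives the first part of (5). The second part follows from $\bar M=\sum_iw_iZ_iZ_i^\top-|w|\nu\nu^\top$. ∎

**Lemma 4.2.** *If $y<1$, then with high probability pruning removes no inlier, and every surviving point has $\|Z_i\|\le10\sqrt d$.*

*Proof.* For fixed $x\neq0$, the ratio $x^\top S^{-1}x/\|x\|^2$ has the law of $m/\chi^2_{m-d+1}$. A union bound shows that $(1-y)x^\top S^{-1}x$ is within a factor $2$ of $\|x\|^2$ for all differences $x=Z_i-Z_j$.

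Two inliers are at distance at most $4\sqrt d$, so no inlier is pruned. A surviving point is within $8\sqrt d$ of at least $n/2$ points, and one of those is an inlier. ∎

**Lemma 4.3.** *The weights remain mostly good, and the loop ends within $n$ iterations.*

*Proof.* Each iteration sets a new weight to zero, which bounds their number. Consider one iteration that starts from mostly good weights.

The matrix $U$ maximizes $\alpha\langle U,N\rangle$ plus the von Neumann entropy, and that entropy is at most $\log d$. Hence $\langle U,N\rangle\ge\|N\|-\kappa>1+22\kappa$.

Put $H=\Sigma^{1/2}B^{-1/2}UB^{-1/2}\Sigma^{1/2}$. Then
$$\operatorname{tr}H\le1,\qquad \langle H,\bar M\rangle=\langle U,N\rangle,\qquad \tau_i=(Z_i-\nu)^\top H(Z_i-\nu).$$
Let $e=\langle H,E\rangle$. By (5), $e\ge20\kappa$ and $\nu^\top H\nu\le\kappa+3\epsilon e\le e/9$. We bound three parts of $\sum_iw_i\tau_i$.

- The outliers contribute at least $e/2-\epsilon\,\nu^\top H\nu\ge0.49e$.
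- The set $T$ has weight at most $3\epsilon$, so its inliers contribute at most $2\kappa+6\epsilon\,\nu^\top H\nu\le e/8$.
- The inliers in $T$ have weight at least $\epsilon$, so every score outside $T$ is at most $e/(8\epsilon)$. The outliers outside $T$ therefore contribute at most $e/8$.

Within $T$, the outliers thus contribute more than the inliers. The update removes weight in proportion to $w_i\tau_i$, so the weights remain mostly good. ∎

### 4.3 Correctness of the filter

By Lemma 4.2, if $y<1$ then after pruning we always have $E\preceq E_0$, where
$$E_0=\frac1n\sum_{i\text{ outlier},\ \|Z_i\|\le10\sqrt d}Z_iZ_i^\top.$$
The matrix $E_0$ is independent of $S$ and has trace at most $100\epsilon d$. The final $E$ does depend on $S$, so we need a bound that is uniform over all $E\preceq E_0$.

**Lemma 4.4.** *Let $y<1$, $t>\theta_*$, $z=z(t)$ and $\zeta=\zeta(t)$. Suppose $\epsilon/\zeta$ is at most a small universal constant. With high probability, every $E$ with $0\preceq E\preceq E_0$ and $z(I+E)\preceq S$ satisfies*
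$$\|E\|\le t\big(1+C\sqrt{\epsilon/\zeta}\big),$$
*where $C$ is universal.*

*Proof.* Let $R=(S-z)^{-1}$. By Fact 2.7 and Lemma 2.8, with high probability
$$R\succ0,\qquad \frac{\operatorname{tr}R}d=\frac1{tz}+o(1),\qquad \|R\|\le\frac2{a\zeta}\le\frac2{z\zeta}.$$
Let $\lambda=\|E\|$, with unit eigenvector $v$. We may assume $\lambda\ge t$. We have $z\lambda vv^\top\preceq S-z$, and evaluating both sides at $Rv$ gives
$$z\lambda\,v^\top Rv\le1.\tag{6}$$

The vector $v$ belongs to
$$V=\{x:\|x\|=1,\ t\,xx^\top\preceq E_0\}.$$
This set lies in the image of the unit ball under $t^{-1/2}E_0^{1/2}$. Its Gaussian width is therefore at most $\sqrt{\operatorname{tr}E_0/t}\le10\sqrt{\epsilon d/t}$.

Condition on $E_0$ and on the spectrum of $S$. Then $R=O^\top R_0O$, with $R_0$ fixed and $O$ Haar distributed. Set $F(x)=\|R_0^{1/2}Ox\|$. We bound the increments of $F$ by an argument of Schechtman [21].

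For unit vectors $x,x'$, write $x=x_++x_-$ and $x'=x_+-x_-$, so that $x_+\perp x_-$. Given $Ox_+$, the vector $Ox_-$ is uniform on a sphere of radius $\|x-x'\|/2$ in a subspace of dimension at least $d-1$. The difference $F(x)-F(x')$ is an odd, $2\|R\|^{1/2}$-Lipschitz function of this vector. By concentration on the sphere, it has sub-Gaussian norm $O(\|x-x'\|\sqrt{\|R\|/d})$.

Talagrand's comparison theorem [22, Sections 8.5–8.6] states that a process with sub-Gaussian increments of norm at most $\beta\|x-x'\|$ oscillates on $V$ by at most $O(\beta(\operatorname{width}(V)+s\operatorname{diam}(V)))$, with probability at least $1-2e^{-s^2}$. Take $s=d^{1/4}$. At any one fixed point of $V$ we have $F^2=\operatorname{tr}R/d+o_P(1)$. Hence, with high probability,
$$\inf_{x\in V}F(x)\ge\frac1{\sqrt{tz}}-O\Big(\sqrt{\|R\|\epsilon/t}\Big)-o(1)\ge\frac{1-O(\sqrt{\epsilon/\zeta})}{\sqrt{tz}}.$$
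Since $v^\top Rv=F(v)^2$, substituting into (6) proves the lemma. ∎

## 5 Robust estimation: assembling the proofs

### 5.1 Proof of Theorem 2.4

Choose $\epsilon'<\epsilon$ and $\delta>0$ with $\epsilon<\delta^2<\epsilon'/(1-\epsilon')$. A sample from a mixture with outlier weight $\epsilon'$ has at most $\epsilon n$ outliers with high probability. Such mixtures are therefore valid inputs, up to an $o(1)$ change in success probability.

*Parts 1 and 2.* Let $\xi=\delta$ with probability $1-\epsilon'$. Otherwise draw $\xi$ from a law whose first three moments are
$$-\frac{(1-\epsilon')\delta}{\epsilon'},\qquad \frac{1-(1-\epsilon')\delta^2}{\epsilon'},\qquad -\frac{(1-\epsilon')\delta^3}{\epsilon'}.$$
The implied variance is positive because $\delta^2<\epsilon'/(1-\epsilon')$. Two-point laws realize every mean, positive variance and skewness, so such a law exists.

Thus $\xi$ is admissible, and $P_{\xi,u}$ is a contamination of $\mathcal N(\mu,\Sigma)$ with $\mu=\delta u$ and $\Sigma=I-uu^\top$. Choose $\gamma<\gamma_*$ so that
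$$\delta^2\gamma>\epsilon\gamma_*\quad\text{(part 1)},\qquad \delta^2\gamma>\epsilon\theta(1-\gamma)\quad\text{(part 2)}.$$
Both choices are possible because $\delta^2>\epsilon$.

For $u\in\mathcal U$, either goal implies $\|\hat\mu\|=O(1)$ and $|\langle\hat\mu-\mu,\hat u\rangle|\le\delta\|u\|-\Omega(1)$. So $\hat\mu/\|\hat\mu\|$ has constant correlation with $u$. By Theorem 3.1, this cannot happen with constant probability for every $u\in\mathcal U$.

*Part 3.* Let $\xi=0$ with probability $1-\epsilon'$, and otherwise $\pm1/\sqrt{\epsilon'}$ with equal probability. Then $\mu=0$ and $\Sigma=I-uu^\top$. Choose $\gamma<\gamma_*$ with $(1+\theta)(1-\gamma)<1$. If the goal is met, a bottom unit eigenvector $w$ of $\widehat\Sigma$ satisfies
$$1-\langle w,u\rangle^2\le w^\top\widehat\Sigma w\le\hat u^\top\widehat\Sigma\hat u\le(1+\theta)(1-\|u\|^2)=1-\Omega(1).$$
Theorem 3.1 again applies. ∎

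### 5.2 Proof of Theorem 2.5

The running time follows from Lemma 4.3. It suffices to prove the guarantees with $O(\eta)$ in place of $\eta$.

Suppose first that $y<1$, and take $t=(1+\eta)\theta_*$. Then $\zeta=\zeta(t)\ge\eta^2\gamma_*/4$. For small enough $c$, the hypothesis gives $28\kappa\le\zeta$ and $C\sqrt{\epsilon/\zeta}\le\eta$.

At termination, (5) yields
$$(1-3\kappa)(I+E)\preceq\bar M\preceq(1+25\kappa)S/a.$$
Since $(1-3\kappa)/(1+25\kappa)\ge1-28\kappa\ge1-\zeta$, we get $z(t)(I+E)\preceq S$. Lemma 4.4 now gives
$$\|E\|\le\theta':=(1+\eta)^2\theta_*.$$
Part 2 follows from (4), using $\kappa=O(\eta^4\theta_*)$. Part 3 follows from (5), using $\kappa(1+\theta_*)=O(\eta^4\theta_*)$.

For part 1, let $x$ be a unit vector and put $u=\Sigma^{1/2}x$. Then $\|u\|\le1$ and $\langle\hat\mu-\mu,x\rangle=\langle\nu,u\rangle$. Since $I\in\mathcal B$, termination and (5) give
$$\|u\|^2+u^\top Eu\le1+O(\kappa).$$
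If $y<1$, we also have $u^\top Eu\le\theta'\|u\|^2$. Hence
$$u^\top Eu\le\frac{\theta'}{1+\theta'}(1+O(\kappa))\le(1+O(\eta))\gamma_*.$$
If $y\ge1$, the final bound holds directly because $\gamma_*=1$. Substituting into (4) proves part 1. ∎

## 6 Outlier detection: proof of Theorem 2.6

### 6.1 Below the threshold

Let $\xi=0$ with probability $1-\epsilon$, and otherwise $\pm1/\sqrt\epsilon$ with equal probability. Then $P_{\xi,u}$ is a detection instance of strength $\|u\|^2/(1-\|u\|^2)$. Choose $\gamma<\gamma_*$ with $\gamma/(1-\gamma)\in(\theta,2\theta)$.

By Theorem 3.1, it suffices to convert a score $\tau$ with ROCAUC at least $\frac12+\eta$ into a vector correlated with $u$. We do so in polynomial time, with constant probability, and without further data.

For $x'\in\mathbb R^d$, let $f(x)=\operatorname{sign}(\tau(x)-\tau(x'))$. Let $\Delta(x')\le2$ be the mean of $f$ on outliers minus its mean on inliers. For a random inlier $x'$, we have $\mathbb E\Delta\ge2\eta$, so $\Pr[\Delta\ge\eta]\ge\eta/2$. The inlier density is at most $(1-\|u\|^2)^{-1/2}$ times the standard Gaussian density. Drawing $x'\sim\mathcal N(0,I)$ therefore also gives $\Delta\ge\eta$ with constant probability.

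Fix such an $x'$. We have
$$\Delta=\mathbb E_{x\sim\mathcal N(0,I)}\big[f(x)\,\phi(\langle x,\hat u\rangle)\big],$$
where $\phi$ is the difference of the two one-dimensional likelihood ratios. It has mean zero and converges in $L^2$ as $\|u\|^2\to\gamma$. We may thus truncate its Hermite expansion at a constant degree $j_0$, with error at most $\eta/2$.

Let $T_j$ be the order-$j$ tensor of normalized Hermite coefficients of $f$. Bessel's inequality gives $\|T_j\|_F\le1$. The truncation shows that $|\langle T_j,\hat u^{\otimes j}\rangle|\ge c_2$ for some $1\le j\le j_0$ and a constant $c_2>0$.

Guess $j$. Estimate $T_j$ to Frobenius error $c_2/2$ by evaluating $f$ at $d^{O(j_0)}$ Gaussian points. Flatten the estimate to a $d\times d^{j-1}$ matrix $Q$, so that $\|Q\|_F=O(1)$ and $\|Q^\top\hat u\|\ge c_2/2$. For a standard Gaussian $g$, with constant probability both $|\langle Qg,\hat u\rangle|=\Omega(1)$ and $\|Qg\|=O(1)$. Output $Qg/\|Qg\|$. ∎

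### 6.2 Above the threshold

Let $\theta_1\in[\theta,2\theta]$ be the strength. In standardized coordinates, the empirical covariance is $\bar C=I+\theta_1vv^\top+o(1)$ in spectral norm, for a unit vector $v$ independent of $S$. The whitened covariance has the eigenvalues of $S^{-1/2}\bar CS^{-1/2}$.

Put $z=z(\theta)$ and $x=(S-z)^{-1}v$. By rotation invariance and Lemma 2.8, $\langle x,v\rangle\to1/(\theta z)$. Hence
$$x^\top Sx=z\|x\|^2+\langle x,v\rangle=z\big(\|x\|^2+\theta\langle x,v\rangle^2\big)+o(1).$$
So the top eigenvalue is at least $1/z-o(1)$. By interlacing, the second is at most $1/a+o(1)$, which leaves a constant gap.

Let $w$ be the unit vector maximizing $w^\top\bar Cw/w^\top Sw$. With $\alpha=\log^2d$, the other eigenvectors have total weight $d^{-\omega(1)}$ in the QUE matrix. A fresh standardized point $Z$ therefore has score $\langle w,Z\rangle^2/(w^\top Sw)+o_P(1)$. Since $w^\top Sw\ge a-o(1)$,
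$$\theta_1\langle w,v\rangle^2\ge a/z-1-o(1)\ge\zeta(\theta).$$

Thus $\langle w,Z\rangle$ is $\mathcal N(0,1)$ for an inlier and $\mathcal N(\pm\ell,1)$ for an outlier, with $\ell^2\ge\zeta(\theta)/\epsilon$. For independent standard Gaussians $g,g'$, the ROCAUC is $\Pr[|\ell+g|>|g'|]+o(1)$. This probability is $1/2$ at $\ell=0$ and strictly increases with $|\ell|$. It is also at least
$$1-\Pr\big[|g|+|g'|\ge|\ell|\big]\ge1-2e^{-\ell^2/4}.\qquad∎$$
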